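# Penalized Generalized Empirical Likelihood in High Dimension: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we revisit the main theorem of Issouani, Bertail, Dumont and Zetlaoui (2025), which gives an expansion of the Kuhn–Tucker coefficient and a normal limit for penalized generalized empirical likelihood (GEL). Both assertions are false under the stated assumptions, so the theorem cannot be proved at full strength. We give a short, self-contained proof of both under two further conditions: a fourth-moment bound which limits the effective dimension, and slightly more smoothness of the divergence at zero. The stated remainder in the expansion is obtained when, in addition, the penalty is not too small. Neither of the two conditions can be dropped. One concavity inequality handles the whole optimization problem, and it also proves their fixed-dimensional theorem at full strength.

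## 1 Introduction

### 1.1 Some references on empirical likelihood with many constraints

For a fixed number $d$ of constraints, the empirical likelihood ratio has a $\chi^2$ limit, see Owen (2001) [9]. Hjort, McKeague and Van Keilegom (2009) [5] obtained a normal limit for $d=o(n^{1/3})$. Chen, Peng and Qin (2009) [3] approached the rate $n^{1/2}$ in a linear model with high moments. Shen and Xu (2026) [12] reached $d=o((n/\log n)^{2/3})$ for sub-Gaussian data, by expanding around the linearized coefficient.

With a quadratic penalty, an effective dimension replaces $d$. Spokoiny (2017) [13] developed this principle for parametric likelihoods. Chen, Paul, Prentice and Wang (2011) [2] studied the regularized Hotelling statistic for Gaussian data with $d$ proportional to $n$.

The closest work is Theorem 2.2 of Issouani, Bertail, Dumont and Zetlaoui (2025) [7], on penalized GEL with $d>n$. Their argument bounds the unknown maximizer through the first-order equation, performs two Taylor expansions involving it, and then invokes a theorem of Peng and Schick (2018) [10]. We know of no other proof.

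### 1.2 Purpose and method

Our purpose is to find a valid form of that theorem and to prove it simply. We compare the criterion with its value at an explicit point, the maximizer for the $\chi^2$ divergence. This removes the preliminary bound on the unknown maximizer and the expansion of the first-order equation. What remains is a computation of second and fourth moments, followed by Lindeberg's replacement. The positive results use no limit theorem beyond the classical ones for sums of independent variables.

The tools have known origins. Localization by convexity follows Hjort and Pollard (1993) [6]. Frobenius-norm control of the sample covariance appears in [3], and the orthogonality we use is that of Hoeffding's decomposition. Gaussian comparison for squared norms was used by Xu, Zhang and Wu (2014) [15] and Pouzo (2015) [11]. Our counterexamples use random signs as in Efron (1969) [4]. The resulting variance formula appears for the unpenalized Hotelling statistic in Li, Pan and Zhou (2026) [8].

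## 2 Penalized generalized empirical likelihood

### 2.1 A brief overview of the dual program

Let $V_i=g(Z_i,\theta)$, $1\le i\le n$, be i.i.d. centered vectors of $\mathbb R^d$ with positive definite covariance $\Sigma$. Their law, the dimension $d$ and the deterministic penalty $\rho\ge0$ may depend on $n$. The convex function $\varphi$ is fixed. The assumptions of [7] are as follows.

- **A1** $\varphi$ is strictly convex and finite near $0$.
- **A2** $\varphi''$ exists near $0$.
- **A3** $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=1$.
- **A4** $\varphi$ is differentiable throughout its domain.
- **A5** On the nonnegative part of the domain, $\varphi''$ exists and has a positive lower bound.

Put $\bar g=n^{-1}\sum_iV_i$, $S=n^{-1}\sum_iV_iV_i^\top$ and $M=S+\rho I$. We write $|\cdot|$ for the Euclidean norm and $|x|_M^2=x^\top Mx$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The penalized dual criterion is
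$$\gamma(\lambda)=-\lambda^\top\bar g-\frac1n\sum_{i=1}^n\varphi(\lambda^\top V_i)-\frac\rho2|\lambda|^2,$$
with supremum $\gamma^*$ and maximizer $\lambda^*$. When $\varphi(x)=x^2/2$, the quantities $\lambda^*$ and $2n\gamma^*$ are respectively
$$\lambda_0=-M^{-1}\bar g\qquad\text{and}\qquad Q=n\,\bar g^\top M^{-1}\bar g .$$
The empirical and population effective dimensions are
$$D_k=\operatorname{tr}\big[(M^{-1}S)^k\big],\qquad \delta_k=\operatorname{tr}(B^k),\qquad\text{where } B=\Sigma(\Sigma+\rho I)^{-1},\quad k=1,2 .$$
In the notation of [7], $D_1=\|\mu/(\mu+\rho)\|_1$ and $D_2=\|\mu/(\mu+\rho)\|_2^2$, where $\mu$ lists the eigenvalues of $S$.

In both theorems below, it is part of the conclusion that, with probability tending to one, $M$ is invertible and $\lambda^*$ exists and is unique.

**Theorem 2.1.** *Assume **A1–A3**, and let $d$ and the law of $V_1$ be fixed. For any sequence $\rho\ge0$,*
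$$|\lambda^*-\lambda_0|=o_{\mathbb P}(n^{-1/2}),\qquad 2n\gamma^*=Q+o_{\mathbb P}(1).$$
*In particular, $2n\gamma^*\xrightarrow{\mathcal D}\chi^2(d)$ when $\rho=0$.*

The case $\rho=0$ is Theorem 2.1 of [7], without **A4** and **A5**.

### 2.2 Failure of the original statement in large dimension

Theorem 2.2 of [7] assumes **A1–A5** and that $\|\Sigma\|$ is bounded. It asserts that
$$|\lambda^*-\lambda_0|=o_{\mathbb P}(n^{-1/2}\rho),\tag{E}$$
and that, if $d>n$ and $D_2\to\infty$,
$$T:=\frac{2n\gamma^*-D_1}{\sqrt{2D_2}}\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{N}$$

We have restored the factor $n$, which occurs in their proof but not in their statement. Without it the ratio tends to $-\infty$ in the $\chi^2$ case, because $2\gamma^*\le1$ and $D_1\ge D_2$. Restoring it is not enough.

**Proposition 2.1.** *Let the coordinates of $V_1$ be independent uniform signs, so that $\Sigma=I$.*

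*(i) Let $\varphi(x)=x^2/2$ and $d>n$. For every $\rho>0$,*
$$\mathbb E T^2\le\frac{n-1}{d+n-1}<\frac12 .$$
*Thus (N) fails, although $D_2\to\infty$ in probability whenever $\rho$ is bounded.*

*(ii) Let $\varphi(x)=e^x-1-x$, $d=2n$ and $\rho=1$. Then $\mathbb P(|\lambda^*-\lambda_0|\ge c)\to1$ for some $c>0$. Thus (E) fails.*

Two steps in [7] account for this. The projection of $\bar g$ on a data-dependent unit vector is taken to be $O_{\mathbb P}(n^{-1/2})$, whereas $\mathbb E|\bar g|^2=\operatorname{tr}\Sigma/n$. The dependence between $M$ and $\bar g$ is also neglected when [10] is applied.

### 2.3 A corrected theorem in large dimension

We add two assumptions.

- **A6** $\varphi'(x)=x+O(x^2)$ as $x\to0$.
- **A7** $\displaystyle\varepsilon^2:=\frac1n\,\mathbb E\Big[\big(V_1^\top(\Sigma+\rho I)^{-1}V_1\big)^2\Big]\longrightarrow0$.

Assumption **A6** holds for the whole Cressie–Read family, hence for every divergence tabulated in [7]. If the standardized principal components of $V_1$ have uniformly bounded fourth moments, then $n\varepsilon^2$ is of order $\delta_1^2$, and **A7** means $\delta_1=o(\sqrt n)$.

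**Theorem 2.2.** *Assume **A1–A3**, **A6** and **A7**, with no further restriction on $d$ or $\|\Sigma\|$. Then*
$$|\lambda^*-\lambda_0|_M=O_{\mathbb P}(\varepsilon n^{-1/2}),\qquad 2n\gamma^*=Q+O_{\mathbb P}\big(\varepsilon(1+\sqrt{\delta_2})\big).\tag{1}$$
*Moreover:*

*(i) (E) holds if $\varepsilon^2=o(\rho^3)$, in particular if $\rho$ is bounded away from zero;*

*(ii) (N) holds if $D_2\to\infty$ in probability, which is equivalent to $\delta_2\to\infty$.*

For an example with arbitrary $d>n$, let the $j$th coordinate of $V_1$ be an independent uniform sign divided by $j$, and take $\rho=n^{-1/5}$. Then $\delta_1$ and $\delta_2$ are of order $n^{1/10}$, and $\varepsilon^2$ is of order $n^{-4/5}=o(\rho^3)$. Both (E) and (N) hold.

The next result shows that **A6** cannot be removed, and that **A7** cannot be weakened to boundedness of $\varepsilon$.

**Proposition 2.2.** *Let $\varphi(x)=x^2/2+|x|^p$ with $2<p\le3$, so that **A1–A5** hold. Take $d=2n$, $\rho=1$ and $m=\lfloor n^{(p-2)/(p-1)}\rfloor$. Let $V_1$ have independent symmetric coordinates, the first $m$ equal to $\pm1$ and the others to $\pm1/n$. Then $D_2\to\infty$ in probability, and both (E) and (N) fail. For $p<3$, **A7** holds. For $p=3$, **A6** holds and $\varepsilon\to1/2$.*

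This sharpness concerns the class of divergences as a whole. A particular divergence may allow a larger dimension under stronger tail assumptions, as in [12].

## 3 Application to POS-Tagging

In the tagging model of [7], $V_i=f(x_i,t_i)-\theta$, where the binary feature vectors $f(x_i,t_i)$ are i.i.d. with mean $\theta$. Suppose that at most $k$ features are active at once, with $k$ fixed. Since $f^\top\theta\ge0$, we have $|V_i|^2\le2k$, and hence
$$\varepsilon\le\frac{2k}{\rho\sqrt n}$$
whatever the size of the dictionary.

For every Cressie–Read divergence, Theorem 2.2 therefore gives (E) when $n^{1/5}\rho\to\infty$. It gives (N) when $n^{1/2}\rho\to\infty$ and $D_2\to\infty$ in probability. These statements concern the true $\theta$ and a deterministic penalty. We do not treat their estimated versions.

## Appendix

### Appendix 1: Proofs of the theorems

**The concavity inequality**

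Put $r(x)=\varphi(x)-x^2/2$ and
$$\omega(t)=\sup_{0<|x|\le2t}|r'(x)/x|,\qquad \omega(0)=0,$$
with $\omega(t)=\infty$ unless $\varphi$ is differentiable on a neighborhood of $[-2t,2t]$. By **A2–A3**, $\omega(t)\to0$ as $t\to0$. Fix $\tau>0$ with $\omega(\tau)\le1/4$. The following lemma is deterministic.

**Lemma.** *Assume **A1–A3** and that $M$ is invertible. Set $u_i=\lambda_0^\top V_i$ and $\eta^2=\sum_iu_i^2\,\omega(|u_i|)^2$. If $8\eta<\tau$, then $\lambda^*$ exists, is unique, and satisfies*
$$\sqrt n\,|\lambda^*-\lambda_0|_M\le8\eta,\qquad|2n\gamma^*-Q|\le\eta|u|+8\eta^2 .$$

*Proof.* Given $\lambda$, let $h_i=(\lambda-\lambda_0)^\top V_i$ and $N=\sqrt n\,|\lambda-\lambda_0|_M$, so that $|h|\le N$. Completing the square gives
$$n\gamma(\lambda)=\frac Q2-\frac{N^2}2-\sum_ir(u_i+h_i).\tag{2}$$
Since $|x+y|\le2\max(|x|,|y|)$, we have $|r'(x+y)|\le2|x|\,\omega(|x|)+|y|/2$ for $|y|\le\tau$. Take $x=u_i$, integrate in $y$ between $0$ and $h_i$, and sum. By Cauchy–Schwarz,
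$$n\gamma(\lambda)-n\gamma(\lambda_0)\le2\eta N-\frac{N^2}4\qquad\text{for }N\le\tau .$$

The right side is at most $4\eta^2$, and is negative for $8\eta<N\le\tau$. By concavity, $\gamma(\lambda)<\gamma(\lambda_0)$ whenever $N>8\eta$. The supremum is thus attained in the compact set $\{N\le8\eta\}$, where $\gamma$ is continuous. The maximizer is unique by strict concavity. Finally,
$$0\le 2n\gamma^*-2n\gamma(\lambda_0)\le8\eta^2,\qquad |2n\gamma(\lambda_0)-Q|\le\sum_iu_i^2\,\omega(|u_i|)\le\eta|u|.\qquad\square$$

**Proof of Theorem 2.1**

Here $S\to\Sigma$ and $\sqrt n\,\bar g\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$. Hence $|\lambda_0|=O_{\mathbb P}(n^{-1/2})$ and $|u|^2\le Q=O_{\mathbb P}(1)$. The finite second moment gives $n\mathbb P(|V_1|>t\sqrt n)\to0$ for each $t>0$, so $\max_i|u_i|=o_{\mathbb P}(1)$. Therefore
$$\eta\le|u|\,\omega(\max_i|u_i|)=o_{\mathbb P}(1),$$
and the lemma gives both expansions. If $\rho=0$, then $Q\xrightarrow{\mathcal D}\chi^2(d)$. $\square$

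For $\rho=0$, the result is stated in [7] for the primal value
$$\beta_n=\inf\Big\{\sum_i\varphi^*(w_i):\sum_i(1+w_i)V_i=0\Big\},$$
where $\varphi^*$ is the convex conjugate. On the event of the lemma, $\beta_n=n\gamma^*$. Indeed, the Fenchel–Young inequality gives $\beta_n\ge n\gamma^*$, with equality at $w_i=\varphi'(\lambda^{*\top}V_i)$. This point is feasible because $\nabla\gamma(\lambda^*)=0$.

**Proof of Theorem 2.2**

*Step 1: Normalization and moments.* Set $A=(\Sigma+\rho I)^{1/2}$, $s=1+\sqrt{\delta_2}$, and
$$X_i=\frac{A^{-1}V_i}{\sqrt n},\qquad z=\sum_iX_i,\qquad Y_i=X_iX_i^\top-\frac Bn,\qquad\Delta=\sum_iY_i .$$
Then $X_i$ has covariance $B/n$ with $0\le B\le I$, and $\mathbb E|X_i|^4=\varepsilon^2/n$. In particular $\delta_2\le\delta_1^2\le n\varepsilon^2$.

Let $a_i=|X_i|^2$ and $b_i=\sum_{j\ne i}X_i^\top X_j$. Given $X_i$, the variable $b_i$ is a sum of independent centered terms with total variance at most $X_i^\top BX_i\le a_i$. Consequently
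$$\mathbb Ea_i^2=O\Big(\frac{\varepsilon^2}n\Big),\qquad\mathbb Eb_i^2\le\frac{\delta_2}n,\qquad\mathbb Eb_i^4\le3\,\mathbb Ea_i^2+\sum_{j\ne i}\mathbb Ea_i^2\,\mathbb Ea_j^2=O\Big(\frac{\varepsilon^2}n\Big).\tag{3}$$
Thus $|a|=O_{\mathbb P}(\varepsilon)$ and $|b|=O_{\mathbb P}(s)$.

Write $\sum'$ for a sum over distinct indices. We also have
$$\mathbb E\|\Delta\|_F^2\le\varepsilon^2,\qquad\mathbb E\Big|{\sum}'Y_iX_j\Big|^2\le2\varepsilon^2,\qquad\mathbb E\Big({\sum}'X_i^\top Y_jX_k\Big)^2\le6\varepsilon^2 .\tag{4}$$
To see this, note that every summand is centered in each of its variables. Two summands are therefore orthogonal unless they have the same set of indices. A summand with $\ell$ indices has second moment at most $\varepsilon^2/n^\ell$, because $\mathbb E\|Y_i\|_F^2\le\varepsilon^2/n$ and $\mathbb E|CX_j|^2\le\|C\|_F^2/n$ for any fixed matrix $C$.

In Steps 2 and 3 we work on the event $\|\Delta\|_F\le1/2$, whose probability tends to one. There $R=(I+\Delta)^{-1}$ has norm at most $2$. So does the matrix $\mathbf X$ with rows $X_i^\top$, since $\mathbf X^\top\mathbf X=B+\Delta$. From $M=A(I+\Delta)A$ we obtain
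$$u=-\mathbf XRz,\qquad Q=z^\top Rz .$$

*Step 2: The Kuhn–Tucker coefficient.* Separating equal indices gives
$$\Delta z={\sum}'Y_iX_j+\mathbf X^\top a-\frac{Bz}n .$$
By (3), (4) and $\mathbb E|Bz|^2=\operatorname{tr}B^3\le n\varepsilon^2$, each term has norm $O_{\mathbb P}(\varepsilon)$. Since $R=I-R\Delta$ and $\mathbf Xz=a+b$, it follows that
$$|u+b|=|\mathbf XR\Delta z-a|=O_{\mathbb P}(\varepsilon).$$
Hence $|u|=O_{\mathbb P}(s)$ and
$$\sum_iu_i^4\le8\sum_ib_i^4+8|u+b|^4=O_{\mathbb P}(\varepsilon^2).$$

In particular $\max_i|u_i|=o_{\mathbb P}(1)$. By **A6**, $\omega(t)=O(t)$ near zero, so $\eta=O_{\mathbb P}(\varepsilon)$. The lemma now gives (1). Assertion (i) follows from $M\ge\rho I$.

*Step 3: Removing the empirical covariance.* In $z^\top\Delta z=\sum_{i,j,k}X_i^\top Y_jX_k$, separate the terms with distinct indices, those with $i=k$, and the others:
$$z^\top\Delta z={\sum}'X_i^\top Y_jX_k+\operatorname{tr}\big[\Delta(B+\Delta)\big]+2a^\top b-\frac2n{\sum}'X_i^\top BX_k .$$
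The first three terms are $O_{\mathbb P}(\varepsilon s)$ by (3), (4) and Cauchy–Schwarz. By orthogonality, the last sum has second moment at most $2\operatorname{tr}B^4\le2n\varepsilon^2$. The identity $R=I-\Delta+\Delta R\Delta$ and the bound on $\Delta z$ then give
$$Q=|z|^2+O_{\mathbb P}(\varepsilon s).\tag{5}$$

Next, $M^{-1}S$ is similar to $R(B+\Delta)=B+G$, where
$$G=(\Delta-\Delta R\Delta)(I-B),\qquad\|G\|_F=O_{\mathbb P}(\varepsilon).$$
The variable $\operatorname{tr}[\Delta(I-B)]$ is a centered i.i.d. sum with variance at most $n\mathbb E|X_1|^4=\varepsilon^2$. The rest of $\operatorname{tr}G$ is at most $2\|\Delta\|_F^2$ in absolute value. Therefore
$$D_1=\delta_1+O_{\mathbb P}(\varepsilon),\qquad D_2=\delta_2+O_{\mathbb P}(\varepsilon s).\tag{6}$$

This proves the equivalence in (ii). Assume from now on that $\sigma:=\sqrt{2\delta_2}\to\infty$. By (1), (5), (6) and Slutsky's lemma, it remains to show that $(|z|^2-\delta_1)/\sigma\xrightarrow{\mathcal D}\mathcal N(0,1)$.

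*Step 4: The normal limit.* Replace the $X_i$, one at a time, by independent $\mathcal N(0,B/n)$ vectors. The norm of such a vector has fourth moment $(\delta_1^2+2\delta_2)/n^2\le3\varepsilon^2/n$. Thus (3) holds uniformly for all the intermediate families.

Let $\psi$ be a $C^3$ function, bounded together with its first three derivatives, and put $\Psi(x)=\psi((x-\delta_1)/\sigma)$. At the $i$th replacement, let $y$ be the sum of the other vectors and $x=|y|^2$. The squared norm of the full sum is $x+2b_i+a_i$. For $\sigma\ge1$, Taylor's formula gives
$$\big|\Psi(x+2b_i+a_i)-\Psi(x)-(2b_i+a_i)\Psi'(x)-2b_i^2\Psi''(x)\big|\le\frac{C_\psi}{\sigma^2}\big(|b_i|^3+a_i|b_i|+a_i^2\big).$$

Given $y$, the means of $b_i$, $a_i$ and $b_i^2$ are $0$, $\delta_1/n$ and $y^\top By/n$, both before and after the replacement. By (3) and Cauchy–Schwarz, the right side has mean $O(\varepsilon/(n\sigma))$. The $n$ replacements therefore change $\mathbb E\Psi(|z|^2)$ by $O(\varepsilon/\sigma)\to0$.

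For Gaussian vectors, $(|z|^2-\delta_1)/\sigma$ has the law of $\sum_j\nu_j(\xi_j^2-1)/\sigma$, where the $\nu_j\in[0,1]$ are the eigenvalues of $B$ and the $\xi_j$ are independent standard normal variables. This sum has variance one, and $\sum_j\nu_j^3/\sigma^3\le1/(2\sigma)\to0$. Lyapunov's theorem completes the proof. $\square$

### Appendix 2: Proofs of the counterexamples

**A variance identity**

Let $\rho>0$, let $K=(V_i^\top V_j/n)_{i,j}$, and put
$$H=K(K+\rho I)^{-1}=(V_i^\top M^{-1}V_j/n)_{i,j}.$$
The matrices $K$ and $S$ have the same nonzero eigenvalues, so $D_k=\operatorname{tr}H^k$. Also $Q=\sum_{i,j}H_{ij}$, whence
$$T_0:=\frac{Q-D_1}{\sqrt{2D_2}}=\frac{\sum_{i\ne j}H_{ij}}{\sqrt{2D_2}} .$$

Suppose that $V_1$ is symmetric and almost surely nonzero. Multiplying the $V_i$ by independent uniform signs $\zeta_i$ preserves their joint law and $D_2$, and multiplies $H_{ij}$ by $\zeta_i\zeta_j$. Averaging over the signs yields
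$$\mathbb ET_0=0,\qquad\mathbb ET_0^2=1-\mathbb E\frac{\sum_iH_{ii}^2}{D_2}\le1-\mathbb E\frac{D_1^2}{nD_2}.\tag{7}$$

**Proof of Proposition 2.1**

(i) Here $T=T_0$. Put $y_j=\mu_j/(\mu_j+\rho)$ and $x_j=c\mu_j$, with $c$ chosen so that $\sum x_j=\sum y_j$. As $\mu_j$ increases, $x_j+y_j$ increases, and $x_j-y_j$ passes from nonpositive to nonnegative values. Hence there is a $t$ such that $(x_j-y_j)(x_j+y_j-t)\ge0$ for all $j$. Summing gives $\sum x_j^2\ge\sum y_j^2$, that is,
$$\frac{D_1^2}{D_2}\ge\frac{(\operatorname{tr}K)^2}{\operatorname{tr}K^2}.$$

Now $\operatorname{tr}K=d$ and $\mathbb E\operatorname{tr}K^2=d(d+n-1)/n$. Jensen's inequality and (7) give the stated bound. It excludes (N), which would force $\liminf\mathbb ET^2\ge1$.

Finally, Cauchy–Schwarz gives $D_1\ge d^2/(\operatorname{tr}K^2+\rho d)$. For bounded $\rho$ the denominator is $O_{\mathbb P}(d^2/n)$. Thus $n/D_1=O_{\mathbb P}(1)$, and $D_2\ge D_1^2/n\to\infty$ in probability.

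(ii) We use the theorem of Bai and Yin (1993) [1]. Let an $n\times d$ matrix $W$ have i.i.d. entries from a fixed law with mean zero, variance one and finite fourth moment, and let $n/d\to y\in(0,1)$. Then the extreme eigenvalues of $WW^\top/d$ converge in probability to $(1\pm\sqrt y)^2$.

The extreme eigenvalues of $K$ therefore tend to $(\sqrt2\pm1)^2$, and its spectrum lies in $[1/6,6]$ with probability tending to one. On this event,
$$\|M\|\le7,\qquad|\bar g|^2\le6,\qquad\lambda_0^\top\bar g=-Q/n\le-1/7 .$$

The criterion is smooth and strongly concave, so $\lambda^*$ exists. Since $\varphi'(x)=x+\varphi(x)$, the first-order equation reads
$$M(\lambda_0-\lambda^*)=\frac1n\sum_iw_iV_i,\qquad w_i=\varphi(\lambda^{*\top}V_i).$$
By Jensen's inequality,
$$7|\lambda^*-\lambda_0|\ge\Big(\frac{w^\top Kw}n\Big)^{1/2}\ge\frac1{n\sqrt6}\sum_iw_i\ge\frac{\varphi(\lambda^{*\top}\bar g)}{\sqrt6}.$$
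If $|\lambda^*-\lambda_0|\le1/40$, then $\lambda^{*\top}\bar g\le-1/7+\sqrt6/40<-1/14$. We may therefore take $c=\min\{1/40,\ \varphi(-1/14)/(7\sqrt6)\}$. $\square$

**Proof of Proposition 2.2**

We have $V_1^\top(\Sigma+I)^{-1}V_1=m/2+O(1/n)$, so $\varepsilon\sim m/(2\sqrt n)$. This gives the assertions on $\varepsilon$, and **A6** is clear for $p=3$.

For $n$ independent vectors of $m$ independent uniform signs, the empirical second-moment matrix differs from $I_m$ by $O(\sqrt{m/n}+m/n)$ in expected operator norm, see Vershynin (2018) [14, Theorem 4.7.1]. This controls the first diagonal block of $S$. The other diagonal block has trace at most $2/n$, and Cauchy–Schwarz controls the off-diagonal blocks. Thus $\|S-\Pi\|=o_{\mathbb P}(1)$, where $\Pi$ projects on the first $m$ coordinates.

Put $t=\sqrt{m/n}$. Chebyshev's inequality gives $|\Pi\bar g|/t\to1$ in probability, while $|(I-\Pi)\bar g|^2\le2/n=o(t^2)$. Hence $|\lambda_0+\Pi\bar g/2|=o_{\mathbb P}(t)$. Write $|x|_S^2=x^\top Sx$. With probability tending to one,
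$$|\lambda_0|_S\ge\frac{2t}5,\qquad|\lambda_0|_M\le t,\qquad\|M\|\le3,\qquad\frac m9\le D_2\le\operatorname{tr}S\le m+1 .$$
We work on this event, which shows in particular that $D_2\to\infty$ in probability.

Again $\lambda^*$ exists by strong concavity. Let $e=|\lambda^*-\lambda_0|_M$ and $J=n^{-1}\sum_i|\lambda^{*\top}V_i|^p$, so that $J\ge|\lambda^*|_S^p$ by Jensen's inequality. Identity (2), and differentiation of $v\mapsto\gamma(v\lambda^*)$ at $v=1$, give
$$Q-2n\gamma^*=n(e^2+2J),\qquad pJ=\lambda^{*\top}M(\lambda_0-\lambda^*)\le(t+e)e .$$
Either $e\ge t/5$, or else $J\ge(t/5)^p$ and $e\ge J/(2t)$. In both cases, for a constant $c>0$,
$$e\ge c\,t^{p-1},\qquad e^2+2J\ge c\,t^p .$$
The choice of $m$ gives $t^{p-1}\sim n^{-1/2}$ and $nt^p\sim\sqrt m$. Hence, for some $c'>0$ and with probability tending to one,
$$|\lambda^*-\lambda_0|\ge c'n^{-1/2},\qquad T\le T_0-c' .$$

The first inequality contradicts (E). By (7), the sequence $T_0$ is centered and bounded in $L^2$, so it is tight and each of its limit laws is centered. Under (N), such a law would stochastically dominate $\mathcal N(c',1)$, which is impossible. $\square$
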